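\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\meas}{meas}

\begin{document}
\title{Multivariable Super-Twisting Algorithm with Dynamic Input Uncertainty: A Sharp Integrability Threshold for Finite-Time Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the multivariable generalized Super-Twisting algorithm (MGSTA) when the multiplicative uncertainty of the input matrix has memory. For a plant of relative degree one, under the usual bounds on the perturbations, constant gains give global asymptotic convergence for every uncertainty of $L^2$ gain at most $\gamma<1$. The same gains give convergence in finite time if the memory is a convolution with a suitably decaying kernel in $L^q$, $q>2$. This covers every stable rational uncertainty of $H_\infty$ norm at most $\gamma$, whatever its order and bandwidth. The exponent is sharp. For any positive gains, already in the unperturbed scalar loop, there is a compactly supported kernel of arbitrarily small $L^2$ norm for which some trajectories converge but never settle. An arbitrarily weak delayed echo of the control has the same effect.
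\end{abstract}
\begin{IEEEkeywords}
Sliding-mode control, Super-Twisting algorithm, Unmodeled dynamics, Finite-time convergence.
\end{IEEEkeywords}

\section{Introduction}
The Super-Twisting algorithm (STA) \cite{levant} uses a continuous control to bring an output of relative degree one to zero in finite time, in spite of Lipschitz perturbations. Strict Lyapunov functions \cite{osorio} made it possible to enlarge the class of admissible uncertainties. In particular, \cite{castillo} resolved the algebraic loop that arises when the derivative of the perturbation contains the control.

A multivariable STA was introduced in \cite{nagesh}, and a constant symmetric uncertain input matrix was admitted in \cite{vidal}. Moreno, R\'ios, Ovalle and Fridman \cite{source} treated an input matrix $(I+\Delta_G)G_0$ depending on time and state. They found that, under their standing assumptions, a condition on the \emph{size} of $\Delta_G$ alone guarantees that finite-time stabilizing gains exist. Later work provides LMI designs for polytopic linear plants \cite{geromel,nunes}, including plants with internal dynamics (see the account in \cite{nunes}). A convex-analytic framework for constant matrices with positive definite symmetric part is given in \cite{aldana}. In all these results the uncertainty is static or belongs to a model of fixed order.

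A separate line of work concerns unmodeled actuators that raise the relative degree. These produce chattering \cite{boiko}, with an accuracy governed by their time constant \cite{fast}.

Between the two lies the standard multiplicative uncertainty of robust control: $\Delta_G$ is a dynamical system of unknown order and gain less than one. For smooth feedback laws, tolerance of such uncertainty is expressed by disk margins \cite{sjk}, which concern asymptotic stability. The conclusion of \cite{source} suggests a question that does not seem to have been asked: \emph{if $\Delta_G$ has memory, does its size still decide finite-time convergence?}

This paper shows that it does not, and identifies the additional regularity needed. For the MGSTA with exponent $1/2$ and perturbations bounded as in \cite{source}, the results are the following.
\begin{itemize}
\item A gain bound $\gamma<1$ suffices for global \emph{asymptotic} convergence, with explicit constant gains.
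\item The same gains give \emph{finite-time} convergence if the memory is a convolution with a kernel in $L^q$, $q>2$, under mild conditions on its tail and free response. No bound on the $L^q$ norm has to be known. All stable rational uncertainties of norm at most $\gamma$ are included.
\item For $q=2$ this fails for every choice of positive gains, even with finite memory and arbitrarily small norm. It also fails for a weak delayed echo.
\end{itemize}
The threshold has a simple origin. At a zero crossing of the output the control behaves like $|t|^{1/2}$, so its derivative just fails to be square integrable. A kernel in $L^q$, $q>2$, smooths this singularity into a Lipschitz perturbation. A kernel in $L^2$ can turn it into a new zero crossing, and can do so forever.

Several tools are borrowed. The Lyapunov function for the positive results is of the Fenchel--Young type used in \cite{cruz,aldana}, and the quadratic function for the negative results is that of \cite{osorio}. Lemma \ref{L:cross} is a closed-loop counterpart of the weak-type estimates for roots of functions in \cite{ghisi}. The propagation of singularities by a delay is classical for neutral equations \cite{hale}.

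Section \ref{sec:ME} gives a motivation example and Section \ref{sec:PS} formulates the problem. Section \ref{sec:MR} states the results, Section \ref{sec:EX} applies them, and Section \ref{sec:C} concludes. The proofs are in the Appendix.

\textbf{Notation:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\|e\|_T$ is the norm in $L^2(0,T)$, and $\meas$ is Lebesgue measure. Signals on $[0,\infty)$ are extended by zero, so that $(h*e)(t)=\int_0^t h(t-s)e(s)\,ds$. A zero of a scalar $C^1$ function is \emph{simple} if the derivative does not vanish there.

\section{Motivation Example}\label{sec:ME}
Consider the planar velocity $\nu$ of an omnidirectional robot carrying a payload on a compliant mount. Let $u$ be the force per unit mass of the robot and $\mu$ the payload-to-robot mass ratio. Then
\[
(1+\mu T(s))\,\dot\nu=u,\qquad T(s)=\frac{2\zeta_0\omega_0s+\omega_0^2}{s^2+2\zeta_0\omega_0s+\omega_0^2},
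\]
where $\zeta_0>0$ and $\omega_0>0$ are the damping ratio and natural frequency of the mount. The tracking error $x=\nu-\nu_d$ obeys
\begin{equation}\label{eq:robot}
\dot x=(1+\Delta_G)(u+d),\qquad \Delta_G=-\frac{\mu T}{1+\mu T},\qquad d=-(1+\mu T)\dot\nu_d .
\end{equation}
The norm of $\Delta_G$ does not depend on $\omega_0$. However, the derivative of $\Delta_Gu$ contains the term $-2\mu\zeta_0\omega_0u$. A design that regards $\Delta_Gu$ as a Lipschitz perturbation therefore meets an algebraic loop, whose coefficient has no bound if $\omega_0$ is unknown.

A wave reflection in a hydraulic or electric supply line leads instead to $(\Delta_Gu)(t)=\eps u(t-1)$. Now the derivative of the perturbation contains the \emph{derivative} of the control, which for the STA can be unbounded.

\section{Problem Statement}\label{sec:PS}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f_1+(I+\Delta_G)e,\qquad e=u+d,
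\end{equation}
where $x,u\in\R^n$, $\Delta_G$ is a causal operator, and $f_1,d$ are perturbations. A known invertible factor $G_0$ is assumed to have been removed by applying $G_0^{-1}$ to the whole control. The MGSTA is
\begin{equation}\label{eq:ctrl}
u=-k_1\phi_1(x)+v,\qquad \dot v\in-k_2\phi_2(x),
\end{equation}
with $k_1,k_2>0$, $\phi_1(x)=\varphi(|x|)x/|x|$, $\phi_2(x)=\sigma(|x|)x/|x|$, and
\[
\varphi(r)=\alpha r^{1/2}+\beta r,\qquad
\sigma(r)=\varphi(r)\varphi'(r)=\tfrac12\alpha^2+\tfrac32\alpha\beta r^{1/2}+\beta^2r .
\]
Here $\alpha>0$, $\beta\ge0$, $\phi_1(0)=0$, and $\phi_2(0)$ is the closed ball of radius $\sigma(0)$. This is the controller of \cite{source} with $p=1/2$, $b=1$ and $G_0=I$. The choice $\beta=0$ gives the classical STA.

A solution is a locally absolutely continuous pair $(x,v)$ on $[0,\infty)$ satisfying \eqref{eq:sys}--\eqref{eq:ctrl} almost everywhere. Uniqueness is not assumed.

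\begin{assumption}\label{A1}
There are known constants $0\le\gamma<1$ and $\delta_1,\delta_2,\delta_3\ge0$, with $\delta_3=0$ if $\beta=0$, such that along each solution:
\begin{enumerate}
\item $\|\Delta_Ge\|_T\le\gamma\|e\|_T+c_0$ for all $T$, with some $c_0\ge0$.
\item $|f_1|\le\delta_1|\phi_1(x)|$, and $d$ is locally absolutely continuous with $|\dot d|\le\delta_2\sigma(|x|)+\delta_3|\dot x|$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
The uncertainty has the form
\begin{equation}\label{eq:struct}
(I+\Delta_G)e=G(t,x)(e+\rho),\qquad \rho=h*e+\eta,
\end{equation}
where $|G(t,x)-I|\le\gamma$, and $\eta$ is bounded and locally absolutely continuous. Moreover, $h(t)\to0$ and $\dot\eta(t)\to0$ as $t\to\infty$, and
\begin{equation}\label{eq:Lq}
[h]_q:=\sum_{j\ge0}\|h\|_{L^q(j,j+1)}<\infty\quad\text{for some }q>2 .
\end{equation}
\end{assumption}

These assumptions can be read as follows.
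\begin{itemize}
\item In Assumption \ref{A1}, $\Delta_G$ may be nonlinear, time-varying or infinite-dimensional. The unknown constant $c_0$ accounts for its initial state.
\item Condition 2) is the perturbation bound of \cite{source}, where $d=(I+\Delta_G)^{-1}f_2$. A disturbance with $|\dot d|\le L$ corresponds to $\delta_2=2L/\alpha^2$.
\item In Assumption \ref{A2}, the matrix $G$ may vary arbitrarily fast, $h$ is a matrix kernel, and $\eta$ is the free response. For a compactly supported kernel, the conditions on $h$ reduce to $h\in L^q$.
\end{itemize}
The objective is to decide whether gains computed from $\gamma,\delta_1,\delta_2,\delta_3$ alone bring $x$ to zero in finite time.

\section{Main Results}\label{sec:MR}
Let $z=v+d$, so that $e=z-k_1\phi_1(x)$. Put $\ell=\delta_3/\beta$, with $\ell=0$ if $\beta=0$, and define
\[
Q_{11}=\frac{k_2-\delta_2}{2}-\ell\delta_1,\quad
Q_{12}=\frac{\delta_1}{2}+\ell+\frac{k_2+\delta_2+\ell\delta_1}{k_1},\quad
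Q_{22}=1-\gamma-\frac{4\ell}{k_1}-\frac{k_2+\delta_2}{k_1^2}.
\]
The gain condition is
\begin{equation}\label{eq:gains}
Q_{11}>0,\qquad Q_{11}Q_{22}>Q_{12}^2 .
\end{equation}
Without perturbations it reads $(1-\gamma)k_1^2>3k_2$.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} and \eqref{eq:gains} hold. Then, along every solution, $x$, $z$ and $u+d$ tend to zero. Moreover, $\sup_t(|x|+|z|)$ tends to zero with $|x(0)|+|z(0)|+c_0$.
\end{theorem}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} and \eqref{eq:gains} hold. Then for every solution there is a finite time after which $x\equiv0$.
\end{theorem}

The settling time depends on the solution and on the uncertainty. After that time $u+d=-\rho$, so the control compensates exactly for the perturbation and the memory term together.

\begin{corollary}\label{C1}
Let $\Delta_G$ be a stable finite-dimensional linear time-invariant system of $H_\infty$ norm at most $\gamma<1$, with any order and initial state. If condition 2) of Assumption \ref{A1} and \eqref{eq:gains} hold, then $x$ converges to zero in finite time.
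\end{corollary}

Indeed, for a realization $(A,B,C,D)$ with $A$ Hurwitz and initial state $w_0$, one has $|D|\le\gamma$. Both assumptions then hold with $G=I+D$, $h=G^{-1}C\exp(At)B$ and $\eta=G^{-1}C\exp(At)w_0$.

The next two theorems show that smallness cannot replace \eqref{eq:Lq}. They concern the unperturbed scalar loop, with $u(t)=0$ for $t<0$. The parameters $k_1,k_2,\alpha>0$ and $\beta\ge0$ are arbitrary. Solutions exist by the method of steps.

\begin{theorem}\label{T3}
Let $n=1$. There is $\eps_0>0$ such that, if $0<|\eps|\le\eps_0$, $|x(0)|+|v(0)|\le\eps_0$ and $u(0)\ne0$, then every solution of \eqref{eq:ctrl} and
\[
\dot x(t)=u(t)+\eps u(t-1)
\]
satisfies $x(t)\to0$ but never settles. More precisely, for each integer $j\ge1$, $x$ vanishes on $[j-\frac12,j]$ and is nonzero immediately after $j$.
\end{theorem}

\begin{theorem}\label{T4}
Let $n=1$ and $\eps>0$. There are a kernel $h$ supported in $[1,2]$ with $\|h\|_{L^2}\le\eps$, and an initial state with $|x(0)|+|v(0)|\le\eps$, such that the following holds for every solution of \eqref{eq:ctrl} and
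\begin{equation}\label{eq:conv}
\dot x=u+h*u .
\end{equation}
The output $x$ tends to zero and vanishes outside a set of finite measure, but it has simple zeros at arbitrarily large times.
\end{theorem}

A scalar solution placed on a line through the origin is a solution in any dimension. Also, a compactly supported $L^2$ kernel belongs to $L^q$ for every $q\le2$. Theorems \ref{T2} and \ref{T4} thus give the exact threshold.

\begin{corollary}\label{C2}
Let $n\ge1$, $0<\gamma<1$, $(1-\gamma)k_1^2>3k_2$ and $1\le q\le\infty$. The following are equivalent:
\begin{enumerate}
\item For every compactly supported $h\in L^q$ whose convolution operator has $L^2$ gain at most $\gamma$, every solution of \eqref{eq:ctrl} and \eqref{eq:conv} has $x\equiv0$ after a finite time.
\item $q>2$.
\end{enumerate}
\end{corollary}

The relay $u=-k\,\mathrm{sign}(x)$ does not have this fragility. Under it, the memory terms of Theorems \ref{T3} and \ref{T4} are bounded by $|\eps|k$, and are dominated as soon as $|\eps|<1$.

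Finally, \eqref{eq:gains} can always be met, as follows.
\begin{alg}\label{Alg}
Given $\gamma,\delta_1,\delta_2,\delta_3$:
\begin{enumerate}
\item Choose $\alpha>0$ and $\beta\ge0$, with $\beta>0$ if $\delta_3>0$.
\item Choose $k_2>\delta_2+2\ell\delta_1+\dfrac{(\delta_1+2\ell)^2}{2(1-\gamma)}$.
\item Increase $k_1$ until \eqref{eq:gains} holds. Step 2 is the limit of \eqref{eq:gains} as $k_1\to\infty$, so every large $k_1$ is admissible.
\end{enumerate}
\end{alg}

\section{Examples}\label{sec:EX}
\subsection{An Academic Example}
Take $n=2$, $\beta=0$, no perturbations, and an actuator with feedthrough $\theta\in[0,1)$ and time constant $\tau>0$:
\[
I+\Delta_G(s)=Z(s)^{-1}I,\qquad Z(s)=\frac{1+\tau s}{1+\theta\tau s}.
\]
The norm of $\Delta_G$ is $1-\theta$. By Corollary \ref{C1}, the condition $\theta k_1^2>3k_2$ gives finite-time convergence for every $\tau$.

For comparison, identify $\R^2$ with $\mathbb C$, and try $x=R\exp(i\omega t)$ with $\omega>0$. With $a=\alpha R^{-1/2}$ one has $\phi_1(x)=ax$ and $\phi_2(x)=a^2x/2$. Hence this is an exact periodic solution if
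\[
Z(i\omega)=\frac{k_2a^2}{2\omega^2}+i\,\frac{k_1a}{\omega}.
\]
Since $\operatorname{Im}Z>0$, a suitable $a$ exists when $(\operatorname{Im}Z)^2/\operatorname{Re}Z=2k_1^2/k_2$. For $\theta>0$ this ratio vanishes at $\omega=0$ and equals $(1-\theta)^2/(2\theta(1+\theta))$ at $\omega=1/(\theta\tau)$. For $\theta=0$ it takes all positive values. A periodic solution therefore exists whenever
\[
4\theta(1+\theta)k_1^2\le(1-\theta)^2k_2 .
\]
Thus no gains work for $\gamma=1$ in this example. The growth of $k_1^2/k_2$ like $1/(1-\gamma)$ required by \eqref{eq:gains} is of the right order.

\subsection{The Motivation Example}
In \eqref{eq:robot}, suppose that $\mu\|T\|_{H_\infty}<1/2$, $\dot\nu_d(0)=0$ and $|\ddot\nu_d|\le L_0$. Assumption \ref{A1} holds with $\delta_1=\delta_3=0$ and
\[
\gamma=\frac{\mu\|T\|_{H_\infty}}{1-\mu\|T\|_{H_\infty}},\qquad \delta_2=\frac{2(1+\mu T_1)L_0}{\alpha^2},
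\]
where $T_1$ is the $L^1$ norm of the impulse response of $T$. Both norms of $T$ depend only on $\zeta_0$. One pair of gains from Algorithm \ref{Alg} therefore gives exact velocity tracking in finite time for every natural frequency $\omega_0$.

\section{Conclusions}\label{sec:C}
When the input uncertainty has memory, a bound $\gamma<1$ on its gain is enough to tune the MGSTA for global asymptotic convergence. Finite-time convergence also requires regularity. It holds for stable rational uncertainties within that bound. For compactly supported kernels within that bound, it holds throughout $L^q$ exactly when $q>2$.

The gain condition \eqref{eq:gains} is only sufficient. Settling-time estimates remain open, as does the behavior of kernels whose only strong singularity is at $t=0$, such as those of some fractional-order models.

\appendix
\section*{Proof of the Main Results}
Throughout, $\xi=\phi_1(x)$, and $c,C$ are positive constants that may change from line to line.

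\subsection*{Proof of Theorem \ref{T1}}
\textit{Lyapunov Function and its Derivative:} Let $\Phi(x)=\int_0^{|x|}\varphi$ and $\Phi^*(w)=\int_0^{|w|}\varphi^{-1}$. Their gradients are $\phi_1$ and $\phi_1^{-1}$. Define
\[
V(x,z)=\Phi(x)-x^Tw+2\Phi^*(w),\qquad w=z/k_1 .
\]
Young's inequality gives $V\ge\Phi^*(w)$. Since $V(x,0)=\Phi(x)$ and $\Phi$ grows superlinearly, $V$ is positive definite and radially unbounded. It is $C^1$, and with $x^*=\phi_1^{-1}(w)$,
\begin{equation}\label{eq:dV0}
k_1\dot V=-e^T\dot x+\big(x+2(x^*-x)\big)^T\dot z .
\end{equation}

At a point of norm $\varphi(r)$, the Jacobian of $\phi_1^{-1}$ has norm $1/\varphi'(r)=\varphi(r)/\sigma(r)$. Both $1/\varphi'$ and $\sigma$ are nondecreasing. Hence, at distance $s$ from $\xi$, this norm is at most $(|\xi|+s)/\sigma(|x|)$. Integrating along the segment from $\xi$ to $w=\xi+e/k_1$ gives
\[
2\sigma(|x|)\,|x^*-x|\le\frac{2|\xi||e|}{k_1}+\frac{|e|^2}{k_1^2}.
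\]
From $\varphi'\ge\beta$ we get $\beta|x^*-x|\le|e|/k_1$ and $\beta|x|\le|\xi|$. From $r\varphi'\ge\varphi/2$ we get $\sigma(|x|)|x|\ge|\xi|^2/2$. Substituting $\dot z\in-k_2\phi_2(x)+\dot d$ in \eqref{eq:dV0} yields
\begin{equation}\label{eq:dV}
k_1\dot V\le-e^T\dot x-\frac{k_2-\delta_2}{2}|\xi|^2+(k_2+\delta_2)\Big(\frac{2|\xi||e|}{k_1}+\frac{|e|^2}{k_1^2}\Big)+\ell\Big(|\xi|+\frac{2|e|}{k_1}\Big)|\dot x| .
\end{equation}
This also holds at $x=0$, for any selection from $\phi_2(0)$.

\textit{Convergence:} Put $X=\|\xi\|_T$ and $Y=\|e\|_T$. By Assumption \ref{A1},
\[
-\int_0^Te^T\dot x\le-(1-\gamma)Y^2+\delta_1XY+c_0Y,\qquad \|\dot x\|_T\le\delta_1X+2Y+c_0 .
\]
Integrating \eqref{eq:dV} and using the Cauchy--Schwarz inequality,
\[
k_1V(T)+Q_{11}X^2-2Q_{12}XY+Q_{22}Y^2\le k_1V(0)+Cc_0(X+Y).
\]
The quadratic form is positive definite by \eqref{eq:gains}, so
\[
k_1V(T)+c(X^2+Y^2)\le k_1V(0)+Cc_0^2 .
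\]
This proves the claim on the supremum. Since it holds on any interval of existence, it also excludes finite escape.

It follows that $\xi,e,z,\dot x\in L^2(0,\infty)$, that $x$ is bounded, and that $|\dot z|\le C+\delta_3|\dot x|$. Thus $\xi$ and $z$ are uniformly continuous and square integrable. They tend to zero, and so do $x$ and $e$. \hfill$\square$

\subsection*{Proof of Theorem \ref{T2}}
The main task is to bound $\dot e$ in spite of the zero crossings of $x$.

\begin{lemma}\label{L:cross}
Let $x,w$ be absolutely continuous on a closed interval $J$ of length one. Suppose that, for some $K,\eps>0$ and $0\le\gamma<1$,
\[
|\dot x-w|\le\gamma|w|+K(|x|^{1/2}+\eps)\quad\text{a.e.}
\]
Then, for $1\le q'<2$,
\[
\int_J\Big(\frac{|w|}{|x|^{1/2}+\eps}\Big)^{q'}\le CS,\qquad S=1+\max_J|w|+\int_J|\dot w|,
\]
where $C$ depends only on $\gamma,K,q'$.
\end{lemma}

\begin{proof}
Put $\theta=(1-\gamma)/(4+4K)$. For $\lambda\ge2/\theta$, consider the compact set
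\[
E=\{t\in J:\ |w|\ge\lambda(|x|^{1/2}+\eps)\}.
\]
If it is nonempty, cover it by intervals $[t_j,s_j]$ as follows. Start with $t_1=\min E$. Given $t_j$, put $a_j=w(t_j)$, and note that $|x(t_j)|^{1/2}+\eps\le\theta|a_j|/2$. Let $s_j$ be the first later time at which
\[
|w-a_j|=\theta|a_j|\quad\text{or}\quad|x|^{1/2}=\theta|a_j| ,
\]
or the end of $J$ if there is none. Let $t_{j+1}$ be the first point of $E$ not before $s_j$. Stop when $E$ or $J$ is exhausted.

On $[t_j,s_j]$,
\[
|\dot x-a_j|\le\big(\theta+\gamma(1+\theta)+2K\theta\big)|a_j|\le\tfrac12(1+\gamma)|a_j| .
\]
So $|\dot x|\le2|a_j|$, and the component of $x$ along $a_j$ increases at rate at least $(1-\gamma)|a_j|/2$. On $E\cap[t_j,s_j]$ we have $|x|\le4|a_j|^2/\lambda^2$. Therefore
\[
\meas(E\cap[t_j,s_j])\le\frac{16|a_j|}{(1-\gamma)\lambda^2}.
\]
Unless $s_j$ is the end of $J$, either $\int_{t_j}^{s_j}|\dot w|\ge\theta|a_j|$ or $2|a_j|(s_j-t_j)\ge\frac34\theta^2|a_j|^2$. In both cases $|a_j|\le C\int_{t_j}^{s_j}(1+|\dot w|)$. Since $|a_j|\ge\lambda\eps$, the construction terminates, and $\sum_j|a_j|\le CS$.

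Hence $\meas E\le CS\lambda^{-2}$. Multiply by $q'\lambda^{q'-1}$ and integrate in $\lambda$, using $\meas E\le1$ for $\lambda<2/\theta$.
\end{proof}

\textit{Regularity of the Control:} We may assume $q<\infty$. Let $q'=q/(q-1)\in(1,2)$. By Theorem \ref{T1}, $x,z,e$ are bounded. Hence so are $\rho$, $\dot x$ and $\dot z$, and $|\xi|\le C|x|^{1/2}$. For $0<\eps\le1$ define
\[
e_\eps=z-k_1\Big(\frac{\alpha}{|x|^{1/2}+\eps}+\beta\Big)x,\qquad w_\eps=z+h*e_\eps+\eta .
\]
The constants below do not depend on $\eps$. We have $|e-e_\eps|\le k_1\alpha\eps$, $|w_\eps|\le C$, and
\[
\dot x=Gw_\eps+f_1-k_1G\xi+G\,\big(h*(e-e_\eps)\big).
\]
Thus Lemma \ref{L:cross} applies to $(x,w_\eps)$ on every unit interval, with the same $K$. The Jacobian of $x/(|x|^{1/2}+\eps)$ has norm at most $1/(|x|^{1/2}+\eps)$, so
\[
|\dot e_\eps|\le C+\frac{k_1\alpha|\dot x|}{|x|^{1/2}+\eps}\le C\Big(1+\frac{|w_\eps|}{|x|^{1/2}+\eps}\Big).
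\]
In particular $M_\eps=\sup_{t\ge0}\|\dot e_\eps\|_{L^{q'}(t,t+1)}$ is finite. From
\[
\dot w_\eps=\dot z+h*\dot e_\eps+h\,e_\eps(0)+\dot\eta
\]
we obtain $\int_t^{t+1}|\dot w_\eps|\le C+\|h\|_{L^1}M_\eps$. Lemma \ref{L:cross} now gives
\[
M_\eps^{q'}\le C(1+M_\eps).
\]
Since $q'>1$, it follows that $M_\eps\le M$ for some $M$ independent of $\eps$. This closes the algebraic loop without any smallness of $\|h\|_{L^1}$.

Let $\eps\to0$. By uniform convergence and weak compactness in $L^{q'}$, $e$ is locally absolutely continuous and $\|\dot e\|_{L^{q'}(t,t+1)}\le M$ for all $t$.

\textit{Decay of the Memory Term:} For $h_1\in C_c^1(0,\infty)$, H\"older's inequality gives $|(h-h_1)*\dot e|\le M[h-h_1]_q$. This can be made arbitrarily small by the choice of $h_1$. Moreover, $h_1*\dot e=\dot h_1*e-h_1e(0)$ tends to zero because $e$ does. Hence $h*\dot e\to0$, and
\[
\dot\rho=h*\dot e+h\,e(0)+\dot\eta\to0 .
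\]

\textit{Finite-Time Convergence:} Put $\tilde z=z+\rho$, $\tilde e=\tilde z-k_1\xi$ and $\tilde V=V(x,\tilde z)$. Then $\dot x=f_1+G\tilde e$, so now pointwise
\[
-\tilde e^T\dot x\le-(1-\gamma)|\tilde e|^2+\delta_1|\xi||\tilde e|,\qquad|\dot x|\le\delta_1|\xi|+2|\tilde e| .
\]
Inequality \eqref{eq:dV} holds for $\tilde V$ and $\tilde e$, with the extra term $(2\phi_1^{-1}(\tilde z/k_1)-x)^T\dot\rho$. Using \eqref{eq:gains} and $|\phi_1^{-1}(w)|\le|w|^2/\alpha^2$,
\[
k_1\dot{\tilde V}\le-(c-C|\dot\rho|)(|\xi|^2+|\tilde z|^2),\qquad\tilde V\le C(|\xi|^2+|\tilde z|^2)^{3/2}.
\]
For large $t$ this gives $\dot{\tilde V}\le-c\tilde V^{2/3}$. So $\tilde V$ reaches zero in finite time and stays there. \hfill$\square$

\subsection*{The Scalar Loop}
Let $n=1$ and $\dot x=u+\rho$, with $\rho$ locally absolutely continuous. With $y=v+\rho$ and $g=\dot\rho$, the closed loop is
\begin{equation}\label{eq:sc}
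\dot x=y-k_1\phi_1(x),\qquad\dot y\in g-k_2\phi_2(x).
\end{equation}
Note that $x$ is $C^1$, and that $\dot x=y$ at its zeros. Put $\kappa=k_2\sigma(0)$ and $\zeta=(\xi,y)^T$.

\begin{lemma}\label{L:N}
For any $k_1,k_2,\alpha>0$ there are a norm $N=N(\zeta)$ and a constant $C_0\ge1/\kappa$ such that $|u|\le N+|\rho|$ and $N(0,1)\le C_0$, and such that along solutions of \eqref{eq:sc}, $N$ and $u$ are locally absolutely continuous and
\begin{equation}\label{eq:N}
\dot N+|\dot u|+\mathbf 1_{\{N>0\}}\le C_0|g|\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
On the open set $\{\zeta\ne0\}$ the zeros of $x$ are simple. So $\zeta$ is locally absolutely continuous there, and
\[
\dot\zeta=\varphi'(|x|)A\zeta+\begin{bmatrix}0\\g\end{bmatrix},\qquad A=\begin{bmatrix}-k_1&1\\-k_2&0\end{bmatrix}.
\]
Let $P>0$ solve $A^TP+PA=-I$, and put $N=\Lambda(\zeta^TP\zeta)^{1/2}$ with $\Lambda>0$. On this set,
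\begin{equation}\label{eq:N0}
\dot N\le-c\Lambda\varphi'|\zeta|+N(0,1)|g|,\qquad|\dot u|\le C\varphi'|\zeta|,\qquad\varphi'|\zeta|\ge\alpha^2/2 .
\end{equation}
Recall that $u=y-k_1\xi-\rho$. For large $\Lambda$ and $C_0=\max\{1,1/\kappa,N(0,1)\}$, the stated inequalities follow on this set.

On a compact time interval, integrate the first inequality of \eqref{eq:N0} over each component of $\{\zeta\ne0\}$. Every component except possibly the initial one starts with $N=0$. So $\varphi'|\zeta|$, and hence $\dot\zeta$, is integrable over their union. As $\zeta$ is continuous and vanishes elsewhere, it is absolutely continuous. Almost everywhere on $\{\zeta=0\}$ we have $\dot N=0$ and $\dot u=-g$, so \eqref{eq:N} holds there too.
\end{proof}

\begin{lemma}\label{L:U}
If $g$ is $C^1$, solutions of \eqref{eq:sc} are unique forward in time. If moreover $g_i\to g$ in $L^1_{\rm loc}$, $\beta_i\to\beta$ and the initial states converge, then any corresponding solutions converge locally uniformly, together with $\dot x_i$.
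\end{lemma}

\begin{proof}
Local uniqueness is clear where $x\ne0$. Let $x(t_0)=0$. By symmetry there are three cases.

(i) $y(t_0)=0$ and $|g(t_0)|<\kappa$. Near $t_0$, the function $W=\frac12k_2\xi^2-gx+\frac12y^2$ is at least $c|x|+\frac12y^2$. Also
\[
\dot W=-k_1\xi(k_2\phi_2(x)-g)-\dot gx\le CW .
\]
Hence $x=y=0$ on a right neighborhood of $t_0$.

(ii) $y(t_0)>0$. Then $x,y\ge0$ on a right neighborhood of $t_0$.

(iii) $y(t_0)=0$ and $g(t_0)\ge\kappa$. Again $x,y\ge0$ on a right neighborhood, as we now show. Work where $g>0$ and $g-k_2\sigma+k_1^2\sigma/4>0$.

On a component of $\{x>0\}$, the function $y-k_1\xi/2$ starts nonnegative. Wherever it is negative, its derivative is at least $g-k_2\sigma+k_1^2\sigma/4>0$. So it stays nonnegative, and $y\ge0$ on the closure of the component.

On a component of $\{x<0\}$, $y$ increases. It must start with $y<0$, since otherwise $\dot x>0$ there. Its starting point would then be the end of a component of $\{x>0\}$, where $y\ge0$, a contradiction. Thus $x\ge0$, and $y=\dot x=0$ at the zeros of $x$.

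In cases (ii) and (iii), $\dot y\ge g-k_2\sigma(x)$, with equality a.e.\ on $\{y>0\}$. For two solutions this gives
\[
\tfrac{d}{dt}|y_1-y_2|\le k_2|\sigma(x_1)-\sigma(x_2)|\le2k_2\beta|\xi_1-\xi_2| .
\]
By monotonicity of $\phi_1$, also $\frac{d}{dt}|x_1-x_2|\le|y_1-y_2|-k_1|\xi_1-\xi_2|$. Gronwall's inequality for $(1+2k_2\beta/k_1)|x_1-x_2|+|y_1-y_2|$ proves uniqueness.

The second claim follows from uniqueness and the Arzel\`a--Ascoli theorem. Indeed, the right-hand side has linear growth and is upper semicontinuous with compact convex values, so locally uniform limits of solutions are solutions \cite{filippov}.
\end{proof}

In the remaining proofs, $N_0$ is the value of $N$ at $t=0$, where $\rho=0$. The data are taken so small that
\begin{equation}\label{eq:small}
C_0|\eps|\le\tfrac12,\qquad N_0\le\tfrac1{10}.
\end{equation}

\subsection*{Proof of Theorem \ref{T3}}
\textit{Intervals of Rest:} Here $\rho(t)=\eps u(t-1)$. Put $B_j=2^{1-j}N_0$ and $l_j=B_0+\dots+B_j<1/2$. We claim that
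\[
|u(j)|+\int_j^{j+1}|\dot u|\le B_j,\qquad x=v=0\ \text{ on }[j+l_j,j+1].
\]
For $j=0$ this follows from \eqref{eq:N} with $\rho=0$. Suppose it holds for $j-1$. Then $x(j)=v(j)=u(j)=0$ and $N(j^+)\le C_0|\eps||u(j-1)|$. By \eqref{eq:N},
\[
N(t)+\int_j^t|\dot u|\le C_0|\eps|B_{j-1}\le B_j,\qquad j<t<j+1 .
\]
On $[j+l_{j-1},j+1)$ we have $\rho=0$, so $N$ vanishes within a further time $B_j$. This proves the claim, and also that $x\to0$.

\textit{Loss of the Sliding Mode:} We show that $u(j+t)/t$ tends to $+\infty$ or to $-\infty$ as $t\downarrow0$. For $j=0$ this holds because $u(0)\ne0$.

Suppose it holds for $j-1$. Since $v(j+t)=O(t)$, the ratio $y(j+t)/t$ has an infinite limit, say $+\infty$. For any $b>0$, the function $b^2t^2$ is then a subsolution of $\dot x=y(j+t)-k_1\phi_1(x)$ for small $t$. Since $\phi_1$ is increasing, $x(j+t)\ge b^2t^2$ for small $t$. Hence $x\neq0$ immediately after $j$. As $b$ is arbitrary, $u(j+t)/t\to-\infty$. \hfill$\square$

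\subsection*{Proof of Theorem \ref{T4}}
For smooth $g$ with $|g|<\kappa$ near $-\infty$, call the \emph{response} to $g$ the solution of \eqref{eq:sc} with $\beta=0$ that vanishes near $-\infty$. It is unique by Lemma \ref{L:U}. For $\psi\in C_c^\infty(\R)$ put
\[
(\mathcal I\psi)(r)=\int_\R\psi(r')\,|r-r'|^{-1/2}dr'.
\]
This function is smooth and tends to zero at $\pm\infty$.

\begin{lemma}\label{L:P}
Let $|m|<\kappa$, $b_0\ne0$ and $\delta>0$. There is $\psi\in C_c^\infty(\R)$ with $\|\psi\|_{L^2}<\delta$ such that the response $x$ to $g=m+b_0\mathcal I\psi$ has a simple zero.
\end{lemma}

\begin{proof}
We may take $b_0=1$. Since $|r|^{-1/2}\notin L^2$, there is $\psi_0\ge0$ in $C_c^\infty$ with $\|\psi_0\|_{L^2}<\delta/3$ such that $\chi=\mathcal I\psi_0$ has maximum
\[
H>\max\{4\kappa,\ k_1^2\alpha^2\}.
\]
After a translation, $\chi(0)=H$. For $a\in\R$ and $0<\lambda\le1$ consider
\[
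\bar g=m+\chi,\qquad g_a(r)=\bar g(r)-2\chi\big((r-a)/\lambda\big).
\]
They correspond to $\psi_0$ and to $\psi_0-2\lambda^{-1/2}\psi_0((\cdot-a)/\lambda)$, both of $L^2$ norm less than $\delta$. Suppose that none of their responses has a simple zero. Then $y=0$ whenever $x=0$.

Consequently, \emph{a component of $\{x>0\}$ cannot start where $g<\kappa$}: just afterwards $y$, and hence $\dot x$, would be negative. Likewise, a component of $\{x<0\}$ cannot start where $g>-\kappa$.

Since $\bar g>-\kappa$, the response to $\bar g$ is nonnegative. Since $\bar g(0)>\kappa$, it is positive at some time $a_0$. Let $x_a$ be the response to $g_a$. As $\lambda\to0$, $g_{a_0}\to\bar g$ in $L^1_{\rm loc}$. The responses vanish on a common half-line when $a$ is bounded. So by Lemma \ref{L:U} we can fix $\lambda$ with $x_{a_0}(a_0)>0$, and $x_a$ depends continuously on $a$.

Choose $\omega>0$ with $\chi(r/\lambda)>3H/4$ for $|r|<\omega$. On $J_a=(a-\omega,a+\omega)$,
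\[
g_a<\kappa-H/2<-\kappa .
\]
No component of $\{x_a>0\}$ starts in $J_a$. None ends there either. Suppose one ended at $r_0\in J_a$, and put $X(s)=x_a(r_0-s)>0$ for small $s>0$. Since $y(r_0)=0$ and $\dot y\le-H/2$,
\[
X'\le k_1\alpha X^{1/2}-Hs/2,\qquad X(0)=0 .
\]
This gives first $X^{1/2}\le k_1\alpha s/2$, and then $X'\le(k_1^2\alpha^2-H)s/2<0$, which is impossible.

So, for each $a$, either $x_a>0$ throughout $J_a$ or $x_a\le0$ throughout $J_a$. In the second case $x_a<0$ somewhere in $J_a$, because rest is impossible when $|g_a|>\kappa$. By continuity in $a$, each alternative defines an open set of parameters.

The first set contains $a_0$. The second contains all very negative $a$, because then $g_a\le\bar g<\kappa$ on $(-\infty,a+\omega)$. This contradicts the connectedness of $\R$.
\end{proof}

\textit{Uniform Bounds:} Decrease $\eps$ if necessary, and take $x(0)=a^2$, $v(0)=-a$ with $a\in(0,1)$ so small that \eqref{eq:small} holds and $a^2+a\le\eps$. Call $h$ \emph{admissible} if it is supported in $[1,2]$ and $\|h\|_{L^2}<\eps$. Call it \emph{smooth} if it lies in $C_c^\infty(1,2)$.

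For admissible $h$, $\rho=h*u$ vanishes on $[0,1]$. There $\dot x\le-a$ until $x$ reaches zero, so $x$ has a simple zero in $(0,a]$. By Lemma \ref{L:N} and induction over unit intervals, $u$ and $\rho$ are locally absolutely continuous. Since $\|h\|_{L^1}<\eps$,
\[
C_0\int_0^T|\dot\rho|\le\tfrac12\Big(|u(0)|+\int_0^T|\dot u|\Big).
\]
Integrating \eqref{eq:N} gives, for all $T$,
\begin{equation}\label{eq:BV}
N(T)+\tfrac12\int_0^T|\dot u|+\meas\{t\le T:N>0\}\le\tfrac32N_0,\qquad C_0\int_0^\infty|\dot\rho|\le2N_0 .
\end{equation}
Thus $\{x\ne0\}$ has finite measure. Also $N\to0$, because $N$ has arbitrarily late zeros and $\dot N\le C_0|\dot\rho|\in L^1$. Finally,
\begin{equation}\label{eq:bad}
\meas\{t:\ N>0\ \text{ or }\ C_0|\dot\rho|\ge\tfrac14\}\le\tfrac32N_0+8N_0<1 .
\end{equation}

\textit{Persistence of Simple Zeros:} For smooth admissible $h$, the function $\rho$ is smooth, and on $[0,j+1]$ it is determined by $u$ on $[0,j]$. The solution is therefore unique by Lemma \ref{L:U}.

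Let admissible kernels $h_i$ converge to this $h$ in $L^1$. By \eqref{eq:BV}, any corresponding solutions are uniformly bounded and uniformly Lipschitz. Every locally uniform limit solves the problem for $h$. Hence $x_i,v_i,u_i,\rho_i$ and $\dot x_i$ converge locally uniformly. In particular, a simple zero for $h$ persists, at a nearby time, for all solutions of all kernels in a small $L^2(1,2)$ ball around $h$.

\textit{Creation of a Later Zero:} Let $h$ be smooth and admissible, and let its solution have a simple zero at $t_*>0$. We show that there are smooth kernels arbitrarily close to $h$ in $L^2$ whose solutions have a simple zero later than $t_*+1$.

By \eqref{eq:bad}, some time in $(t_*+1,t_*+2)$ has $N=0$ and $C_0|\dot\rho|<1/4$. By continuity of $\dot\rho$ and \eqref{eq:N}, both properties persist for a while. So there are $\vartheta\in(1,2)$ and $\theta\in(0,t_*)$ such that
\begin{equation}\label{eq:rest}
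N=0,\quad C_0|\dot\rho|<\tfrac14\qquad\text{for }|t-t_*-\vartheta|\le\theta .
\end{equation}
Put
\[
m=\dot\rho(t_*+\vartheta),\qquad b=\dot x(t_*),\qquad b_0=-\tfrac12k_1\alpha\,b\,|b|^{-1/2}.
\]
Then $|m|<\kappa$. Take $\psi$ from Lemma \ref{L:P}, with $\delta$ arbitrarily small, and define
\[
h_\tau(t)=h(t)+\tau^{-1/2}\psi\big((t-\vartheta)/\tau\big).
\]
For small $\tau>0$ this kernel is smooth and admissible. It satisfies $\|h_\tau-h\|_{L^2}<\delta$, while $\|h_\tau-h\|_{L^1}\to0$ as $\tau\to0$. So its solution $x_\tau$ converges to $x$ locally in $C^1$, and has a simple zero $t_\tau\to t_*$.

Recall that $\dot u_\tau=-k_1\varphi'(|x_\tau|)\dot x_\tau-k_2\phi_2(x_\tau)$ where $x_\tau\neq0$. After reducing $\theta$, the function $U_\tau(r)=\tau^{1/2}\dot u_\tau(t_\tau+\tau r)$ therefore satisfies
\[
|U_\tau(r)|\le C|r|^{-1/2}\quad(0<|r|\le\theta/\tau),\qquad U_\tau(r)\to b_0|r|^{-1/2}\quad(r\ne0).
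\]
Introduce the fast time $r$ by $t=t_\tau+\vartheta+\tau r$. For $|r|\le\theta/(2\tau)$ and small $\tau$,
\begin{equation}\label{eq:split}
\dot\rho_\tau(t)=(\dot h*u_\tau)(t)+\int_\R\psi(r')\,U_\tau(r-r')\,dr'.
\end{equation}
The first term converges to $\dot\rho(t)$ locally uniformly in $t$. The second is bounded by $C(\mathcal I|\psi|)(r)$, and converges to $b_0(\mathcal I\psi)(r)$ by dominated convergence.

By \eqref{eq:rest}, there is thus an $R$ such that, for all small $\tau$,
\[
C_0|\dot\rho_\tau|\le\tfrac12\qquad\text{for }-\theta/(2\tau)\le r\le-R .
\]
At the left end of this interval $N_\tau\to0$, and its length in the time $t$ tends to $\theta/2$. By \eqref{eq:N}, $N_\tau=0$ at $r=-R$ for small $\tau$.

As functions of $r$, the pair $(\tau^{-2}x_\tau,\tau^{-1}y_\tau)$ solves \eqref{eq:sc} with $\beta$ replaced by $\tau\beta$ and with input \eqref{eq:split}. It starts from rest at $r=-R$. Its input converges in $L^1_{\rm loc}$ to $g=m+b_0\mathcal I\psi$, and $|g|\le1/(2C_0)<\kappa$ on $(-\infty,-R]$. By Lemma \ref{L:U}, $\tau^{-2}x_\tau$ converges locally in $C^1$ on $[-R,\infty)$ to the response to $g$, which has a simple zero. Hence, for small $\tau$, $x_\tau$ has a simple zero close to $t_*+\vartheta>t_*+1$.

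\textit{The Limit Kernel:} Start from $h_0=0$ and alternate the last two steps. This gives nested closed balls $\mathcal B_0\supset\mathcal B_1\supset\cdots$ of admissible kernels in $L^2(1,2)$, with smooth centers and radii tending to zero. For every kernel in $\mathcal B_j$, every solution has a simple zero later than $j$. By completeness the balls have a common point, and this kernel has all the stated properties. \hfill$\square$

\end{document}
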